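# SELECTING PROJECTION ESTIMATORS FOR $\mathbb L_p$-LOSSES: THE CRITICAL EXPONENT IS 4

Claude

*Autonomous unpublished manuscript*

We study projection estimators in Gaussian white noise, built on a uniformly bounded orthonormal system such as the trigonometric one, when the error is measured in $\mathbb L_p$, $1\le p<\infty$. The oracle inequality for nested families, classical for $p=2$, holds for all such systems if and only if $p\le4$. For $p<4$ one can even select among all finite sets of frequencies with the same penalty as in $\mathbb L_2$. For $p>4$ the price of selection is polynomial and we find its exponent. A single estimator can imitate all diagonal linear estimators up to logarithmic factors, for all such systems, if and only if $2\le p\le4$.

*AMS subject classifications:* Primary 62G05, Secondary 62C20, 42A10.

*Keywords and phrases:* Lepski's method, model selection, oracle inequalities, $\mathbb L_p$-loss, sparse trigonometric polynomials.

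## 1 Introduction

We have three aims. The first is to decide for which $\mathbb L_p$-losses one can choose an almost best estimator in a nested family of projection estimators. The second is to do the same for families which are not nested. The third is to measure what is lost when this cannot be done.

We observe
$$dY(t)=s(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1,\tag{1.1}$$
where $s\in\mathbb L_2([0,1])$ is unknown, $\varepsilon>0$ is known and $W$ is a Brownian motion. Birgé (2001) presented the method of Lepskii (1991) as an answer to the following question. Given a loss $\ell$ and estimators $\hat s_\theta$, can one choose $\hat\theta$ from the data so that
$$\mathbb E[\ell(s,\hat s_{\hat\theta})]\le C\inf_\theta\mathbb E[\ell(s,\hat s_\theta)]\qquad\text{for all }s\text{ and }\varepsilon\,?\tag{1.2}$$
He proved (1.2) for nested projection estimators and the squared $\mathbb L_2$-loss. He also noted that Lepski's method is the more flexible with regard to the loss, and penalization with regard to the family. We ask how far these two advantages can be combined.

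For expansions of trigonometric type, the obstacle is that a projection onto $D$ frequencies may have norm of order $D^{|1/2-1/p|}$ in $\mathbb L_p$. Keeping the largest coefficients may lose the same factor, even without noise (Temlyakov, 1998). The closest earlier results are the following.

- Goldenshluger and Lepski (2009) treat all $p$ for kernel estimators. Their constant involves the $\mathbb L_1$-norms of the kernels, and their stochastic term depends on the size of the family.
- Lacour, Massart and Rivoirard (2025) treat large families of models for weighted $\ell_p$-norms of the coefficients. These norms control the $\mathbb L_p$-loss efficiently for wavelets, but not for the trigonometric system.
- Goldenshluger (2009) aggregates arbitrary estimators efficiently for $p\le2$, and shows that this is impossible in general as soon as $p>2$.
- For the pointwise loss, imitating an unknown linear filter costs a power of its norm (Harchaoui, Juditsky, Nemirovski and Ostrovsky, 2015).

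These results suggest a frontier at $p=2$. We show that, for bounded orthonormal systems, it lies at $p=4$.

1. For $p\le4$, (1.2) holds with $\ell(s,t)=\|s-t\|_p^2$ for every nested family. For $p>4$ it fails for some ordering of the trigonometric system, even asymptotically at a fixed $s$.
2. For $p<4$, the bound of Birgé and Massart (2001) for complete variable selection holds in $\mathbb L_p$ with the same penalty. The bias term is the error of *best* $\mathbb L_p$-approximation.
3. For $p>4$, an oracle risk $R$ has to be multiplied by $(R/\varepsilon)^{1-4/p}$, up to logarithms, in the worst case.

As far as we know, neither this threshold nor the positive results for $p>2$ have appeared before. Several of our tools are borrowed. Fitting the data on a family of test sets goes back to Nemirovski (1985). Testing with norming functionals is the method of Devroye and Lugosi (2001) for $p=1$ and of Goldenshluger (2009) in general. We count our test sets by Maurey's sampling argument (Pisier, 1981), applied at all scales as in the study of random Fourier matrices (Rudelson and Vershynin, 2008). The counterexamples use random sets of frequencies, as does the theory of $\Lambda(p)$ sets (Bourgain, 1989).

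## 2 Preliminary considerations

### 2.1 The framework

We fix $1\le p<\infty$ and an orthonormal system $(\varphi_j)_{j\ge1}$ of $\mathbb L_2([0,1])$ such that
$$\sup_{j,t}|\varphi_j(t)|\le\Phi<+\infty.$$
Necessarily $\Phi\ge1$. The letters $C$ and $c$ denote positive constants which depend only on $p$ and $\Phi$ and may vary from line to line. We write $Y(\psi)=\int\psi\,dY$, $\beta_j=\langle s,\varphi_j\rangle$ and $\hat\beta_j=Y(\varphi_j)$. The Lebesgue measure of a set $E\subset[0,1]$ is $\mu(E)$.

For a finite nonempty set $m\subset\mathbb N^\star$, let $S_m$ be the span of $\{\varphi_j,\ j\in m\}$ and set
$$\Delta_m=|m|\log\frac{e\max m}{|m|}\ \ge\ |m|.$$
Our benchmark is
$$R(s)=\inf_m\Big\{\inf_{t\in S_m}\|s-t\|_p+\varepsilon\sqrt{\Delta_m}\Big\}\ \ge\ \varepsilon.\tag{2.1}$$
It is finite if and only if $s\in\mathbb L_p$, which we may assume when proving upper bounds.

When $m=\{1,\dots,D\}$ we have $\Delta_m=D$. We then write $S_D$ for $S_m$, and we set $s_D=\sum_{j\le D}\beta_j\varphi_j$ and $\hat s_D=\sum_{j\le D}\hat\beta_j\varphi_j$.

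### 2.2 The risk of diagonal estimators

For $\lambda\in\mathbb R^n$, with Euclidean norm $|\lambda|$, set
$$\hat s_\lambda=\sum_{j\le n}\lambda_j\hat\beta_j\varphi_j,\qquad s_\lambda=\sum_{j\le n}\lambda_j\beta_j\varphi_j.$$
This class contains the projection estimators. For the trigonometric system it also contains the convolution of the data with any even trigonometric polynomial. We shall use the bounds
$$\|s-s_\lambda\|_p\vee\frac{\varepsilon|\lambda|}{2\Phi}\ \le\ \mathbb E\|\hat s_\lambda-s\|_p\ \le\ \big(\mathbb E\|\hat s_\lambda-s\|_p^4\big)^{1/4}\le\|s-s_\lambda\|_p+C\varepsilon|\lambda|.\tag{2.2}$$

To check them, note that $(\hat s_\lambda-s_\lambda)(t)$ is centered Gaussian with variance $\varepsilon^2w^2(t)$, where $0\le w\le\Phi|\lambda|$ and $\int w^2=|\lambda|^2$. Its moment of order $p\vee4$ gives the upper bound. Jensen's inequality gives the first lower bound. By symmetry of the noise, the risk is also at least $\mathbb E\|\hat s_\lambda-s_\lambda\|_1=\varepsilon\sqrt{2/\pi}\int w$, and $\int w\ge|\lambda|/\Phi$.

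### 2.3 Where the exponent 4 comes from

The following discussion is only heuristic. Suppose that an estimation error $g$ involves $D$ frequencies and that $\|g\|_2\approx\varepsilon\sqrt D$. Its $\mathbb L_p$-norm may be much larger, because $g$ may have high peaks.

High peaks, however, have a short description. Up to logarithms, a random sample of $D/u^2$ frequencies is enough to locate the set where $|g|>u\|g\|_2$. There are therefore about $\exp(D/u^2)$ such sets, and we can test the residuals on all of them.

An error which passes these tests has energy at most $\varepsilon^2D/u^2$ on that set. The set then has measure at most $u^{-4}$, instead of the $u^{-2}$ given by Chebyshev's inequality. This is a weak $\mathbb L_4$ bound.

## 3 Construction of the estimator

We build one confidence set for each level $l\in\mathbb N$ and then choose the level by Lepski's method. Fix $l$ and set
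$$\Delta=4^l,\qquad r=\varepsilon2^l,\qquad\mathcal M=\{m\mid\Delta_m\le\Delta\},\qquad U=\{2^i\mid i\in\mathbb N,\ 2^i\le\Phi\sqrt\Delta\}.$$
For $u\ge1$ let $L_u=\log(eu)$ and $H(u)=\Delta L_u^2/u^2$, and put $H(0)=\Delta$. Since $H$ is nonincreasing on $[1,\infty)$, comparison with its value at $\Phi\sqrt\Delta$ shows that
$$\log(e\Delta)\le2\Phi^2H(u)\qquad\text{for }u\in U.\tag{3.1}$$
This also holds for $u=0$.

For an integer $D\le\Delta$, let $n(D)\ge D$ be the largest integer $n$ with $D\log(en/D)\le\Delta$. The elements of $\mathcal M$ of cardinality $D$ are subsets of $\{1,\dots,n(D)\}$, and $\binom{n(D)}D\le e^\Delta$. Hence $|\mathcal M|\le\Delta e^\Delta\le e^{2\Delta}$.

**Global tests.** Let $q=p\wedge2$. For each pair $m,m'\in\mathcal M$, take a $1/2$-net of the unit sphere of $(S_m+S_{m'},\|\cdot\|_q)$ with at most $5^{2\Delta}$ points. Let $\Psi_0$ be the set of functions $\operatorname{sgn}(h)|h|^{q-1}$, where $h$ runs through these nets. Then $\log|\Psi_0|\le8\Delta$.

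**Tests on level sets.** Let $\mathcal G=\{g\in\bigcup_{m\in\mathcal M}S_m\mid\|g\|_2\le1\}$. For $u\in U$, Lemma 9.2 in the Appendix provides a set $\mathcal N_u$ of functions with $\log|\mathcal N_u|\le29\Phi^2H(u)$ and
$$\min_{v\in\mathcal N_u}\int(|g-v|-u)_+\le u^{-3}\qquad\text{for all }g\in\mathcal G.\tag{3.2}$$
Let $\Psi_u$ be the set of nonzero elements of $\mathbb L_2$ of the form $\operatorname{sgn}(v)\mathbb 1_{\{|v|>4u\}}$ with $v\in\mathcal N_u+\mathcal N_u$. In all cases,
$$\log|\Psi_u|\le58\Phi^2H(u)\qquad\text{for }u\in U\cup\{0\}.\tag{3.3}$$

**Definition 3.1** *Let $\mathcal A_l$ be the set of all $f\in\mathbb L_{p\vee2}$ such that $\|f-t\|_p\le r$ for some $t\in\bigcup_{m\in\mathcal M}S_m$. With $\kappa=12\Phi$, let $\mathcal C_l$ be the set of all $f\in\mathcal A_l$ such that*
$$|Y(\psi)-\langle\psi,f\rangle|<\kappa\varepsilon\|\psi\|_2\sqrt{H(u)}\qquad\text{for all }u\in U\cup\{0\},\ \psi\in\Psi_u.\tag{3.4}$$
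*Let $\tilde s_l$ be a point of $\mathcal C_l$, or $0$ if this set is empty.*

The set $\mathcal C_l$ is relatively open in $\mathcal A_l$ for the $\mathbb L_{p\vee2}$-norm. We therefore get a measurable $\tilde s_l$ by taking the first point of a fixed dense sequence of $\mathcal A_l$ which satisfies (3.4). The sets $\mathcal A_l$ increase with $l$.

**Proposition 3.1** *If $s\in\mathcal A_l$, then $\mathbb P[s\notin\mathcal C_l]\le C4^{-6l}$.*

*Proof.* By (3.3) and the Gaussian tail bound, this probability is at most $\sum_{u\in U\cup\{0\}}\exp[(58-72)\Phi^2H(u)]$. There are at most $2\Phi\sqrt\Delta$ terms, and each is at most $(e\Delta)^{-7}$ by (3.1). ∎

For $x\ge1$ we now set
$$\Gamma_p(x)=\begin{cases}1&\text{if }p<4,\\ [\log(ex)]^{3/4}&\text{if }p=4,\\ x^{1-4/p}\,[\log(ex)]^{2/p}&\text{if }p>4.\end{cases}$$

**Definition 3.2** *Let $\rho_l=K\varepsilon2^l\Gamma_p(2^l)$, where $K=K(p,\Phi)$ is the constant of Proposition 5.1 below. Our estimator is $\tilde s=\tilde s_{\hat l}$, where*
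$$\hat l=\inf\{l\mid\|\tilde s_l-\tilde s_k\|_p\le2\rho_k\ \text{ for all }k>l\}.$$
*We set $\tilde s=0$ if $\hat l=+\infty$.*

We shall see that $\hat l<+\infty$ a.s. when $s\in\mathbb L_p$.

## 4 The performance of the estimator

**Theorem 4.1** *For all $s\in\mathbb L_2([0,1])$ and $\varepsilon>0$,*
$$\big(\mathbb E\|\tilde s-s\|_p^2\big)^{1/2}\le C\,R(s)\,\Gamma_p\big(R(s)/\varepsilon\big).$$
*In particular, for $1\le p<4$,*
$$\mathbb E\|\tilde s-s\|_p^2\le C\inf_m\Big\{\inf_{t\in S_m}\|s-t\|_p^2+\varepsilon^2|m|\log\frac{e\max m}{|m|}\Big\}.\tag{4.1}$$

The same estimator competes with all diagonal estimators at once.

**Corollary 4.1** *Let $p\ge2$, $n\ge1$, $\lambda\in\mathbb R^n$ and $Q=\sqrt{\log(en)}\,\big(\varepsilon+\mathbb E\|\hat s_\lambda-s\|_p\big)$. Then*
$$\big(\mathbb E\|\tilde s-s\|_p^2\big)^{1/2}\le C\,Q\,\Gamma_p(Q/\varepsilon).$$

For $2\le p<4$ the price is thus $\sqrt{\log(en)}$, as in the $\mathbb L_2$ result of Donoho and Johnstone (1994). Its order cannot be lowered, as Fano's lemma applied to the functions $c\varepsilon\sqrt{\log n}\,\varphi_j$, $j\le n$, shows.

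For nested families no logarithm is needed, even at $p=4$.

**Theorem 4.2** *Let $1\le p\le4$ and let $\mathcal D$ be a nonempty subset of $\mathbb N^\star$. There is a rule $\hat D\in\mathcal D$, based on $Y$ and $\varepsilon$, such that*
$$\mathbb E\|\hat s_{\hat D}-s\|_p^2\le C\inf_{D\in\mathcal D}\mathbb E\|\hat s_D-s\|_p^2\qquad\text{for all }s\in\mathbb L_2([0,1]),\ \varepsilon>0.$$

Each of these restrictions on $p$ is necessary. In the next theorem, $\hat s$ is an arbitrary estimator, which may depend on $\varepsilon$.

**Theorem 4.3** *Consider the trigonometric system.*

*(i) Let $p>4$. There are an ordering of the system and sequences $D_i\to\infty$, $\varepsilon_i\to0$ with the following property. For every $\hat s$ there is a continuous function $s$ such that, at the noise level $\varepsilon_i$ and for infinitely many $i$,*
$$\inf_D\big(\mathbb E\|\hat s_D-s\|_p^2\big)^{1/2}\le C\varepsilon_i\sqrt{D_i}\qquad\text{and}\qquad\mathbb E\|\hat s-s\|_p\ge c\,\varepsilon_iD_i^{1-2/p}.$$

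*(ii) Let $\mathcal T_D$ be the set of trigonometric polynomials of degree at most $D^2$ with at most $D$ nonzero coefficients. Then $\sup_{s\in\mathcal T_D}\mathbb E\|\hat s-s\|_p\ge c\,\varepsilon D^{1-2/p}$ for every $\hat s$.*

*(iii) Let $p=4$. For arbitrarily large $D$ there are an ordering and a finite set of functions on which $R(s)\le C\varepsilon\sqrt D$, while $\max_s\mathbb E\|\hat s-s\|_4\ge c\,\varepsilon\sqrt D(\log D)^{1/4}$ for every $\hat s$.*

*(iv) Let $p<2$, let $n$ be large and set $\eta=n^{1/4-1/(2p)}$. With the usual ordering, there is a finite set of functions on which*
$$\varepsilon+\inf_{\lambda\in\mathbb R^{2n+1}}\mathbb E\|\hat s_\lambda-s\|_p\le C\varepsilon\eta\sqrt n\log n,$$
*while $\max_s\mathbb E\|\hat s-s\|_p\ge c\,\varepsilon\sqrt n$ for every $\hat s$.*

By (i), the exponent $1-4/p$ in $\Gamma_p$ is exact. Part (ii) shows that the threshold is not caused by unusual orderings. Together with Theorem 4.1 and the trivial lower bound $c\varepsilon\sqrt D$, it shows that for $p\ge2$ the minimax $\mathbb L_p$-risk on $\mathcal T_D$ is
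$$\varepsilon D^{\max\{1/2,\ 1-2/p\}}$$
up to powers of $\log(eD)$. By (iii), inequality (4.1) fails at $p=4$. By (ii) and (iv), the price of imitating all diagonal estimators is polynomial when $p\notin[2,4]$.

## 5 Proof of Theorem 4.1

The main step is deterministic.

**Proposition 5.1** *There is a constant $K=K(p,\Phi)$ such that, whatever the data, the $\mathbb L_p$-diameter of $\mathcal C_l$ is at most $K\varepsilon2^l\Gamma_p(2^l)$.*

### 5.1 The starting inequality

Let $f,f'\in\mathcal C_l$. We can write $f-f'=g+b$, where $g\in S_m+S_{m'}$ for some $m,m'\in\mathcal M$ and $\|b\|_p\le2r$. By (3.4),
$$|\langle\psi,g+b\rangle|\le2\kappa\varepsilon\|\psi\|_2\sqrt{H(u)}\qquad\text{for }u\in U\cup\{0\},\ \psi\in\Psi_u.\tag{5.1}$$
It is enough to bound $\|g\|_p$.

### 5.2 Control of the $\mathbb L_{p\wedge2}$-norm

Assume $g\ne0$. Choose a net point $h$ with $\|h-g/\|g\|_q\|_q\le1/2$ and let $\psi=\operatorname{sgn}(h)|h|^{q-1}$. This function has norm one in the dual of $\mathbb L_q$, whose exponent is at least $2$. Hence
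$$\|\psi\|_2\le1,\qquad|\langle\psi,b\rangle|\le2r,\qquad\langle\psi,g\rangle\ge\|g\|_q/2.$$
Then (5.1) with $u=0$ gives
$$\|g\|_q\le a:=4(1+\kappa)r.\tag{5.2}$$
This proves the proposition for $p\le2$.

### 5.3 Control of the level sets

Let $p>2$, $G=g/a$ and $B=b/a$, so that $\|G\|_2\le1$ and $\|B\|_p\le1$. Splitting the coefficients of $G$ between $m$ and $m'\setminus m$ writes $G$ as a sum of two elements of $\mathcal G$. Fix $u\in U$. By (3.2) there is $v\in\mathcal N_u+\mathcal N_u$ with
$$\int(|G-v|-2u)_+\le2u^{-3}.\tag{5.3}$$

Let $E=\{|v|>4u\}$, $\psi=\operatorname{sgn}(v)\mathbb 1_E$ and $T(u)=\int(|B|-u)_+$. Since $\varepsilon\sqrt{H(u)}=rL_u/u$, inequality (5.1) gives $|\langle\psi,G+B\rangle|\le(L_u/u)\sqrt{\mu(E)}$. Therefore
$$\begin{aligned}4u\,\mu(E)\le\langle\psi,v\rangle&\le|\langle\psi,G+B\rangle|+\int_E|G-v|+\int_E|B|\\&\le\frac{L_u}u\sqrt{\mu(E)}+3u\,\mu(E)+2u^{-3}+T(u).\end{aligned}$$
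Using $(L_u/u)\sqrt{\mu(E)}\le u\mu(E)/2+L_u^2/(2u^3)$, we obtain
$$\mu(E)\le(L_u^2+4)u^{-4}+2T(u)/u.$$

The set $\{|G|>7u\}$ is contained in $E\cup\{|G-v|>3u\}$. By (5.3), the second set has measure at most $2u^{-4}$. Hence
$$\mu(|G|>7u)\le7L_u^2u^{-4}+2T(u)/u\qquad\text{for all }u\in U.\tag{5.4}$$

Since $G$ has at most $2\Delta$ nonzero coefficients, $\|G\|_\infty\le\Phi\sqrt{2\Delta}\le14\max U$. It follows that
$$\|G\|_p^p\le7^p+\sum_{u\in U}(14u)^p\mu(|G|>7u)\le C\sum_{u\in U}u^{p-4}L_u^2+C\sum_{u\in U}u^{p-1}T(u).$$
The last sum is at most
$$\int|B|\sum_{u\in U,\ u<|B|}u^{p-1}\le2\|B\|_p^p\le2.$$
The other sum runs over the powers of two up to $\Phi2^l$. In each of the cases $p<4$, $p=4$ and $p>4$, it is at most $C\Gamma_p^p(2^l)$. This proves Proposition 5.1. ∎

### 5.4 End of the proof

Let $l_0$ be the smallest level with $s\in\mathcal A_{l_0}$. Choosing in (2.1) a set $m$ which achieves at most $2R(s)$, we see that $\varepsilon2^{l_0}\le4R(s)$.

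Let $l^\star$ be the smallest $l\ge l_0$ such that $s\in\mathcal C_k$ for all $k\ge l$. It is finite a.s. by Proposition 3.1 and the Borel–Cantelli lemma. By Proposition 5.1, $\|\tilde s_k-s\|_p\le\rho_k$ for all $k\ge l^\star$. Since $(\rho_k)$ increases, we get $\hat l\le l^\star$, and then $\|\tilde s-s\|_p\le3\rho_{l^\star}$.

For $l\ge l_0$, the event $\{l^\star=l+1\}$ implies $s\notin\mathcal C_l$. Moreover $\rho_{l+1}\le C\varepsilon4^l$. Thus
$$\mathbb E[\rho_{l^\star}^2]\le\rho_{l_0}^2+C\varepsilon^2\sum_{l\ge0}4^{2l-6l}\le C\rho_{l_0}^2.$$
We conclude by using $\Gamma_p(4x)\le C\Gamma_p(x)$. ∎

### 5.5 Proof of Corollary 4.1

Let $Q_0=\varepsilon+\mathbb E\|\hat s_\lambda-s\|_p$ and $D=\lceil|\lambda|^2\vee1\rceil$. By (2.2), $\varepsilon\sqrt D\le CQ_0$ and $\|s-s_\lambda\|_2\le\|s-s_\lambda\|_p\le Q_0$.

At most $4D$ indices satisfy $|\lambda_j|>1/2$. For the others, $|\lambda_j\beta_j|\le2|\lambda_j|\,|\langle s-s_\lambda,\varphi_j\rangle|$, so that
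$$\sum_{|\lambda_j|\le1/2}|\lambda_j\beta_j|\le2\sqrt D\,Q_0.$$
By Lemma 9.1, the corresponding part of $s_\lambda$ is within $CQ_0$ in $\mathbb L_p$ of a combination of at most $D$ of the functions $\varphi_1,\dots,\varphi_n$. Hence $s$ is within $CQ_0$ of $S_m$ for some nonempty $m\subset\{1,\dots,n\}$ with $|m|\le5D$. This gives $R(s)\le CQ$, and Theorem 4.1 applies. ∎

## 6 Nested families and the case $p=4$

We now prove Theorem 4.2. It is enough to find an estimator $\check s$, not necessarily in the family, such that
$$\mathbb E\|\check s-s\|_p^2\le C\big(\|s-s_J\|_p+\varepsilon\sqrt J\big)^2\qquad\text{for all }J\in\mathcal D.\tag{6.1}$$
Indeed, let $\hat D$ be the first index which minimizes $\|\hat s_D-\check s\|_p$ up to $\varepsilon$. Then $\|\hat s_{\hat D}-s\|_p\le2\|\check s-s\|_p+\|\hat s_J-s\|_p+\varepsilon$, and (2.2) concludes. The estimator $\check s$ may be randomized, since averaging over the randomization preserves (6.1) by Jensen's inequality.

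For $p<4$ we take $\check s=\tilde s$. In the rest of this section $p=4$ and $\|\cdot\|=\|\cdot\|_4$.

### 6.1 A cubic test

Following Nemirovski (2000), we take an independent Brownian motion $W^\star$ and form $Y'=Y+\varepsilon W^\star$ and $Y''=Y-\varepsilon W^\star$. These are independent observations of $s$ with noise level $\sigma=\sqrt2\varepsilon$. We write $Y''(\psi)=\langle\psi,s\rangle+\sigma Z(\psi)$, and we let $f_D$ be the projection estimator on $S_D$ computed from $Y'$.

For $D<D'$ in $\mathcal D$ and $g=f_{D'}-f_D$, we say that $D'$ *beats* $D$ if
$$Y''(g^3)-\langle g^3,(f_D+f_{D'})/2\rangle>\varepsilon^4D'^2.$$
Otherwise $D$ beats $D'$. Up to normalization, $g^3$ is the probe function of Goldenshluger (2009).

We combine these tests as in Birgé (2006). Let
$$\delta(D)=\sup\{\|f_{D'}-f_D\|\mid D'\text{ beats }D\},\qquad\sup\emptyset=0.$$
Let $\check D$ be the first index which minimizes $\delta$ up to $\varepsilon$, and set $\check s=f_{\check D}$.

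Fix $J\in\mathcal D$. If $\check D\neq J$, one of these two indices beats the other, so that always $\|\check s-f_J\|\le\delta(J)+\varepsilon$. In this section we set
$$r=\|s-s_J\|+\varepsilon\sqrt J,\qquad\rho=\|f_J-s\|.$$
By (2.2), $\mathbb E[\rho^4]\le Cr^4$. Hence (6.1) will follow from $\mathbb E[\delta^2(J)]\le Cr^2$.

Write $g_D=f_D-f_J=\bar g_D+e_D$, where $\bar g_D=s_D-s_J$. If $D$ beats $J$, then, whether $D>J$ or $D<J$, Hölder's inequality gives
$$\|g_D\|^4/2+\varepsilon^4D^2\le\rho\|g_D\|^3+\sigma Z(g_D^3)+2\varepsilon^4J^2.$$
Since $\rho x^3\le x^4/4+64\rho^4$ for $x\geq 0$, this implies
$$\|g_D\|^4/4+\varepsilon^4D^2\le\sigma Z(g_D^3)+64\rho^4+2r^4.\tag{6.2}$$

For $a\in\{r,2r,4r,\dots\}$ we introduce
$$I_a=\{D\in\mathcal D\mid\|\bar g_D\|\vee\varepsilon\sqrt D\le a\},\qquad X_a=\max_{D\in I_a}\sigma|Z(g_D^3)|.$$
The set $I_a$ is deterministic, contains $J$ and has at most $(a/\varepsilon)^2$ elements.

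### 6.2 Control of the right-hand side of (6.2)

We claim that
$$\mathbb E[X_a^6]\le Ca^{24}(r/a)^4.\tag{6.3}$$

We first treat $Z(\bar g_D^3)$. Let $D_1<\dots<D_k$ be the elements of $I_a$. From $|x^3-y^3|\le\frac32|x-y|(x^2+y^2)$ we get
$$\|\bar g_{D_{i+1}}^3-\bar g_{D_i}^3\|_2\le3a^2\|\bar g_{D_{i+1}}-\bar g_{D_i}\|_\infty\le3a^2\Phi\sum_{D_i<j\le D_{i+1}}|\beta_j|.$$
Applying the Cauchy–Schwarz inequality on each side of $J$ gives
$$\sum_{D_1<j\le D_k}|\beta_j|\le\sqrt J\,\|\bar g_{D_1}\|_2+\sqrt{D_k}\,\|s-s_J\|_2\le2ar/\varepsilon.$$
Since $\bar g_J=0$, the maximum of $|Z(\bar g_D^3)|$ over $I_a$ is at most the sum of the absolute increments. By Minkowski's inequality, the sixth moment of $\sigma\max_{I_a}|Z(\bar g_D^3)|$ is therefore at most $Ca^{18}r^6\le Ca^{24}(r/a)^4$.

Next, for $D\in I_a$ and given $Y'$, the variable $Z(g_D^3-\bar g_D^3)$ is centered Gaussian with variance
$$V_D\le C\int e_D^2(\bar g_D^4+e_D^4).$$
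Each $e_D(t)$ is centered Gaussian with variance at most $\sigma^2\Phi^2(D\vee J)\le2\Phi^2a^2$. Minkowski's integral inequality thus gives $(\mathbb E[V_D^3])^{1/3}\le Ca^6$. Consequently
$$\sum_{D\in I_a}\mathbb E\big[\sigma^6Z^6(g_D^3-\bar g_D^3)\big]\le C(a/\varepsilon)^2\varepsilon^6a^{18}=Ca^{24}(\varepsilon/a)^4.$$
As $\varepsilon\le r$, this proves (6.3).

### 6.3 Control of the left-hand side and conclusion

Let $a\ge2r$ and $D\in I_a\setminus I_{a/2}$. If $\varepsilon\sqrt D>a/2$, the left-hand side of (6.2) is at least $a^4/16$.

Otherwise $\|\bar g_D\|>a/2$. The function $h=\bar g_D^3/\|\bar g_D\|^3$ satisfies $\|h\|_{4/3}=1$, so that $\|g_D\|\ge a/2+\langle h,e_D\rangle$. The variable $\langle h,e_D\rangle$ is centered Gaussian with variance at most
$$\sigma^2\sup\{\|t\|^2\mid t\in S_{D\vee J},\ \|t\|_2=1\}\le\sigma^2\Phi\sqrt{D\vee J}\le2\Phi\varepsilon a.$$
Hence $\mathbb P[\|g_D\|<a/4]\le C(\varepsilon/a)^6$.

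By a union bound, outside an event of probability at most $C(\varepsilon/a)^4$, the left-hand side of (6.2) is at least $2^{-10}a^4$ for all $D\in I_a\setminus I_{a/2}$. Markov's inequality, (6.3) and $\mathbb E[\rho^4]\le Cr^4$ then give
$$\mathbb P[\text{some }D\in I_a\setminus I_{a/2}\text{ beats }J]\le C(r/a)^4.$$

Let $A$ be the smallest $a$ such that $I_a$ contains all the indices which beat $J$. It is finite a.s., and $\mathbb P[A=a]\le C(r/a)^4$. By (6.2), $\delta^2(J)\le C(X_A^{1/2}+\rho^2+r^2)$. Finally, Hölder's inequality gives
$$\mathbb E[X_A^{1/2}]\le\sum_a\big(\mathbb E[X_a^6]\big)^{1/12}\,\mathbb P[A=a]^{11/12}\le C\sum_aa^2(r/a)^4\le Cr^2.$$
This proves Theorem 4.2. ∎

## 7 Proof of Theorem 4.3

Let $c_k(t)=\sqrt2\cos(2\pi kt)$. If $I$ is a set of $n$ consecutive positive integers, then $|\sum_{k\in I}c_k(t)|\le\sqrt2\,(n\wedge|\sin\pi t|^{-1})$. Therefore
$$\Big\|\sum_{k\in I}c_k\Big\|_q\le C_q\,n^{1-1/q}\quad(1<q<\infty),\qquad\Big\|\sum_{k\in I}c_k\Big\|_1\le C\log(en).\tag{7.1}$$

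Suppose now that $n=DN$. Cut $I$ into $D$ blocks of length $N$, and form a set $\Lambda$ by drawing one frequency uniformly from each block, independently. Put
$$g=\sum_{k\in\Lambda}c_k,\qquad z=\mathbb E[g]=N^{-1}\sum_{k\in I}c_k.$$
Hoeffding's lemma gives $\mathbb E\int\exp(|g-z|/\sqrt D)\le2e$. Hence some choice of $\Lambda$ satisfies
$$\|g-z\|_p\le C\sqrt D.\tag{7.2}$$

**Proof of (i).** Set $a_1=0$, $D_i=a_i+1$ and $a_{i+1}=a_i+D_i^2$. Apply the above construction to $I_i=\{a_i+1,\dots,a_{i+1}\}$ with $D=N=D_i$. This gives $\Lambda_i$, $g_i$ and $z_i$ satisfying (7.2). We have $\|z_i\|_2=1$, so Hölder's inequality and (7.1) give
$$\|z_i\|_p\ge\|z_i\|_{p/(p-1)}^{-1}\ge c\,D_i^{1-2/p}.$$

We order the system as follows. The constant comes first. Then, for each $i$ in turn, we list the $c_k$ with $k\in\Lambda_i$, followed by the other cosines and the sines with frequencies in $I_i$.

Let $\varepsilon_1=1$, $\varepsilon_{i+1}=\varepsilon_i/(6D_{i+1})$ and
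$$s^\tau=\sum_{i\ge1}\varepsilon_i(g_i-\tau_iz_i),\qquad\tau\in\{0,1\}^{\mathbb N^\star}.$$
Since $\|g_i-\tau_iz_i\|_\infty\le3D_i$, the series converges uniformly and its remainder after the $i$th term is bounded by $\varepsilon_i$.

If $\tau_i=1$, the projection on the first $2a_i+1$ functions has bias at most $C\varepsilon_i\sqrt{D_i}$, by (7.2). If $\tau_i=0$, the projection on the first $2a_i+1+D_i$ functions has bias at most $\varepsilon_i$. Both dimensions are at most $3D_i$, so (2.2) gives the upper bound for all $i$ and $\tau$.

Changing $\tau_i$ alone moves $s^\tau$ by $\varepsilon_i$ in $\mathbb L_2$. At the noise level $\varepsilon_i$, the two laws are then at total variation distance at most $1/2$. At one of the two points the risk of $\hat s$ is thus at least $\varepsilon_i\|z_i\|_p/8$. If $\tau$ is drawn by fair coin tossing, this lower bound therefore holds with probability at least $1/2$ for each $i$. By Fatou's lemma, some $\tau$ satisfies it for infinitely many $i$. ∎

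**Proof of (ii).** We use the classical second moment argument for sparse alternatives (see Ingster and Suslina, 2003). Take $I=\{1,\dots,D^2\}$ and $N=D$, and keep $\Lambda$ random. Since $c_k\ge1$ on $[0,1/(8D^2)]$ for all $k\in I$, every realization satisfies
$$\|\varepsilon g\|_p\ge\varepsilon D(8D^2)^{-1/p}=:2x.$$

Let $\mathbb P_0$ be the law of $Y$ for $s=0$, and let $\bar{\mathbb P}$ be the mixture of its laws for $s=\varepsilon g$. If $\Lambda'$ is an independent copy of $\Lambda$, then
$$\mathbb E_0\big[(d\bar{\mathbb P}/d\mathbb P_0)^2\big]=\mathbb E\big[e^{|\Lambda\cap\Lambda'|}\big]=[1+(e-1)/D]^D\le6.$$
The event $F=\{\|\hat s\|_p\ge x\}$ thus satisfies $\bar{\mathbb P}[F]\le\sqrt{6\mathbb P_0[F]}$. Either $\mathbb P_0[F]\ge1/24$ or $\bar{\mathbb P}[F^c]\ge1/2$. In both cases the maximal risk is at least $x/24$. ∎

**Proof of (iii).** Let $N$ be large, $D=N\lfloor(\log N)/4\rfloor$, $n=DN$ and $I=\{1,\dots,n\}$. Choose $\Lambda$ satisfying (7.2), and list first the $2D$ sines and cosines with frequencies in $\Lambda$. Their span is translation invariant. Hence the translates $z_j=z(\cdot-j/n)$, $0\le j<n$, satisfy $R(\varepsilon z_j)\le C\varepsilon\sqrt D$.

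The $z_j$ are orthogonal, with $\|z_j\|_2^2=D/N\le(\log n)/4$. By Fano's lemma, any test between the $n$ signals $\varepsilon z_j$ has maximal error probability at least $1/2$. On the other hand, for $j\ne j'$, (7.1) gives
$$\|z_j-z_{j'}\|_4\ge\frac{\langle z_j-z_{j'},z_j\rangle}{\|z_j\|_{4/3}}\ge c\,Dn^{-1/4}=c\sqrt D\,(D/N)^{1/4}.$$
Since $D/N\ge c\log D$, the result follows. ∎

**Proof of (iv).** Take $n$ so large that $\eta\le1/2$, and let
$$s^\tau=\varepsilon\sum_{k\le n}(\eta^{-1}+\tau_k)c_k,\qquad\tau\in\{-1,1\}^n.$$
Give the frequency $k$ the weight $\eta\tau_k/(1+\eta\tau_k)$, which is at most $2\eta$ in absolute value. The bias is then $\varepsilon\eta^{-1}\sum_{k\le n}c_k$. Since $\eta^{-1}n^{1-1/p}=\eta\sqrt n\ge1$, the upper bound follows from (2.2) and (7.1).

Now let $\tau$ be uniform, and let $\tau'$ be a conditionally independent copy of $\tau$ given $Y$. The Bayes risk of $\hat s$ is at least $(\varepsilon/2)\mathbb E\|X\|_1$, where $X=\sum_{k\le n}(\tau_k-\tau_k')c_k$. The differences $\tau_k-\tau_k'$ are i.i.d., bounded and symmetric, with a fixed nondegenerate law. Hence $\mathbb E\int X^2\ge cn$ and $\mathbb E\int X^4\le Cn^2$. Hölder's inequality gives $\mathbb E\|X\|_1\ge c\sqrt n$. ∎

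## 8 Conclusion

For bounded orthonormal systems and $p<4$, one does not have to choose between a general loss and a general family of frequency sets. A single procedure attains in $\mathbb L_p$ the bounds known in $\mathbb L_2$ for ordered and for complete variable selection, with no assumption on the $\mathbb L_p$-norms of the projections. At $p=4$ the oracle inequality (1.2) for nested families survives, while the stronger bound (4.1) does not. Beyond $p=4$, a peak which is invisible in $\mathbb L_2$ may dominate the loss, and no method avoids a polynomial price.

The upper bounds use only the fact that $[0,1]$ is a separable probability space. They apply equally to multiple Fourier series and to Walsh series, in any order.

Two questions remain open. For $p\ge4$ we have not found the exact power of the logarithm in Theorem 4.1; at $p=4$ it lies between $1/4$ and $3/4$. Also, $\tilde s$ involves exponentially many tests, and we do not know whether (4.1) can be attained in polynomial time for $2<p<4$.

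## 9 Appendix

The first lemma is Maurey's argument.

**Lemma 9.1** *Let $g=\sum_{j\le n}\gamma_j\varphi_j$ with $\sum_j|\gamma_j|\le A$, $A>0$, and let $k\ge1$. There is a random function $v$, which is an average of $k$ elements of $\{0,\pm A\varphi_1,\dots,\pm A\varphi_n\}$, such that*
$$\mathbb P[|g(t)-v(t)|>x]\le2\exp\Big(-\frac{kx^2}{2\Phi^2A^2}\Big)\qquad\text{for all }t\text{ and }x>0.$$
*In particular, some realization satisfies $\|g-v\|_p\le CA/\sqrt k$.*

*Proof.* Let $V$ equal $\operatorname{sgn}(\gamma_j)A\varphi_j$ with probability $|\gamma_j|/A$, and $0$ with the remaining probability. Then $\mathbb E[V]=g$ and $|V|\le\Phi A$. Take for $v$ the mean of $k$ independent copies of $V$ and apply Hoeffding's inequality. Integration in $x$ and $t$ gives the last assertion. ∎

**Lemma 9.2** *With the notation of Section 3, for each $u\in U$ there is a set $\mathcal N_u$ which satisfies (3.2) and $\log|\mathcal N_u|\le29\Phi^2H(u)$.*

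*Proof.* Fix an integer $D\le\Delta$, let $n=n(D)$, and consider those $g\in\mathcal G$ which belong to some $S_m$ with $m\in\mathcal M$ and $|m|=D$. Their coefficients have $\ell_1$-norm at most $\sqrt D$. If $u\ge\Phi\sqrt D$, the single function $v=0$ serves for all of them.

Otherwise we apply Lemma 9.1 with $A=\sqrt D$ and
$$k=\lceil8\Phi^2DL_u/u^2\rceil\le9\Phi^2DL_u/u^2.$$
This gives
$$\mathbb E\int(|g-v|-u)_+\le\int_u^\infty2e^{-4L_ux/u}\,dx=\frac u{2L_u}(eu)^{-4}\le u^{-3},$$
so that some realization of $v$ is suitable.

The number of possible realizations is at most $\binom{2n+k}k\le[e(2n+k)/k]^k$. Since $k\ge8D/u^2$ and $n\ge D$,
$$\log\frac{e(2n+k)}k\le\log\frac{en}D+\log(2u^2)\le\frac{3\Delta L_u}D.$$
The logarithm of this number is thus at most $27\Phi^2H(u)$. Taking the union over $D\le\Delta$ adds at most $\log\Delta$, which is bounded by $2\Phi^2H(u)$ according to (3.1). ∎
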